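# Spectral Analysis of Data with Arbitrary Omissions

Claude

*Autonomous unpublished manuscript*

> "Data! data! data!" he cried impatiently. "I can't make bricks without clay."
>
> — Arthur Conan Doyle, *The Adventure of the Copper Beeches.*

## ABSTRACT

Azar, Fiat, Karlin, McSherry and Saia showed that almost all entries of a low rank matrix can be reconstructed in polynomial time from data that is random, incomplete, and corrupted by an error of small 2-norm. They require every entry to be available with probability bounded away from 0. We remove this requirement. For every matrix of availability probabilities we identify, up to a vanishing fraction, the entries that can be reconstructed. We reconstruct them in polynomial time and prove that no algorithm can reconstruct the others. This gives a necessary and sufficient condition for the conclusion of Azar et al. For fixed rank we give a second, strictly weaker, necessary and sufficient condition.

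## 1. INTRODUCTION

A data set is often a matrix whose columns are objects and whose rows are attributes. In a recommendation system, the $(i,j)$ entry says how much customer $j$ likes product $i$. Some entries are much easier to observe than others, and some, such as the rating of a product that is not sold in the customer's country, are never observed. We ask which entries can still be learned.

We work in the model of Azar et al. [1], in which three processes produce an $n\times n$ data set.

1. **A data model $M$.** The entries $M_{ij}$ are independent, with variance at most 1. Their mean $A=\mathbf E(M)$ has entries in $[-1,1]$, rank $k$, and $k$-th singular value $\sigma_k$.
2. **An error $Z$.** An arbitrary fixed matrix $Z$ is added to $M$. Only its 2-norm $|Z|$ is restricted.
3. **An omission process $P$.** Independently of everything else, the entry $M_{ij}+Z_{ij}$ is shown with probability $p_{ij}$, and is otherwise replaced by "?". The result is $A^*$.

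**The goal** is to estimate $A$ from $P$, $k$ and $A^*$.

We call $(M,Z)$ an *instance*, and define its *noise ratio* as
$$\nu=\frac{\sqrt n+|Z|}{\sigma_k}.$$
A sequence of instances is *admissible* if $\nu\to0$. An algorithm with output $X$ *reconstructs a fraction $\alpha$* if, on every admissible sequence and for every fixed $\varepsilon>0$, the expected fraction of cells with $|X_{ij}-A_{ij}|\le\varepsilon$ is at least $\alpha-o(1)$.

In these terms, Theorem 1 of [1] says that a polynomial time algorithm reconstructs a fraction 1 whenever the entries of $P$ are bounded away from 0.

### 1.1 Contributions of this Paper

We give the sharp form of that theorem for every $P$. Write $|W|_*$ for the trace norm of $W$, the sum of its singular values. Call $W$ a **floor** of $P$ if
$$0\le W_{ij}\le\sqrt{p_{ij}}\quad\text{for all }i,j,\qquad\text{and}\qquad |W|_*\le n .$$
The hypothesis of [1] is that a positive constant matrix is a floor. In general, one suitably chosen floor separates the entries that can be reconstructed from those that cannot.

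**THEOREM 1.** *There is a polynomial time algorithm that computes a floor $W$ from $P$, and a matrix $X$ from $P$, $k$ and $A^*$, with the following properties.*

*(a) For every $P$ and every instance,*
$$\mathbf E\sum_{i,j}W_{ij}(X_{ij}-A_{ij})^2\le 66\,n\sqrt k\,(\sqrt n+|Z|)\le 66\,\nu n^2 .$$

*(b) For every $\eta>0$ there are $\delta>0$ and $n_0$, depending only on $\eta$, such that the following holds for every $P$ with $n\ge n_0$. There are a rank $k$ and a distribution on rank $k$ instances with $\nu\le\eta$ on which, for every algorithm and every $\varepsilon>0$, the expected number of cells that have $W_{ij}\le\delta$ and are estimated to within $\varepsilon$ is at most $(2\varepsilon+\eta)n^2$.*

The algorithms in (b) know $P$ and $k$, may be randomized, and have unlimited time.

**COROLLARY 2.** *For any sequence of availability matrices, let*
$$\alpha(P)=\lim_{\delta\to0}\ \liminf_{n\to\infty}\ \frac{\#\{(i,j):W_{ij}>\delta\}}{n^2}.$$
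*The algorithm of Theorem 1 reconstructs a fraction $\alpha(P)$, and no algorithm reconstructs a larger fraction. In particular, the conclusion of [1, Theorem 1] holds for $P$ if and only if $\alpha(P)=1$.*

Here, as in the statement in [1], the rank may grow with $n$. If it is fixed, more is possible.

**THEOREM 3.** *Fix $k\ge1$ and consider only instances of rank $k$. The following are equivalent.*

1. *Some algorithm reconstructs a fraction 1.*
2. *The algorithm of Theorem 1 reconstructs a fraction 1.*
3. *For every $c>0$ there is $c'>0$ such that, for all large $n$ and every rectangle with at least $cn$ rows and $cn$ columns, some floor has sum at least $c'n^2$ on that rectangle.*

#### Justification of Assumptions

The bounds on the means and variances are those used in the analysis in [1], normalized to 1. The algorithm needs no information about $Z$ or $\sigma_k$. It is given $P$ and $k$, and neither can be withheld.

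For $P$, let $J$ be the all-ones matrix and let $Z$ have independent random signs, so that $|Z|=O(\sqrt n)$ with high probability. Take $M=J/4$ and $P=J/2+Z/4$. The data has the same distribution as when $P=J/2$, $Z=0$, and $M_{ij}\in\{5/4,-3/4\}$ has mean $3/4$.

For $k$, let $A$ be all ones on one diagonal block of side $n/2$. On the other diagonal block, let $Z$ be a Hadamard matrix of order about $\sqrt n$ with each entry expanded to a square block. Then $(A,Z)$ and $(A+Z,0)$ are both admissible and give the same data.

### 1.2 Applications

#### Collaborative filtering with uneven availability

Uniform sampling is now well understood, both with noise [12, 3] and without it [9]. For uneven sampling, Foucart et al. [7] measure the error with rank one weights. Ma and Chen [16] and Bhattacharya and Chatterjee [2] exploit approximate low rank structure in $P$ itself. Cheng and Ge [6] and Wang et al. [21] compute weights by convex optimization, assuming a positive lower bound on $P$.

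These works give sufficient conditions, and their lower bounds concern particular families of sampling schemes. Theorem 1 applies to each individual $P$ and is sharp for it. One consequence (Section 5.4) is that the theorem of [1] survives any $O(n)$ exceptional entries in $P$, whereas $\omega(n)$ zeros can reduce $\alpha(P)$ from 1 to 0.

#### Deciding which predictions to trust

Lee and Shraibman [14] and Hazan et al. [10] let the algorithm choose the weights or the entries for which it gives a guarantee. Chen, Xi and Yu [5] give entry-specific bounds on arbitrary patterns for additive and rank one matrices.

The floor $W$ plays a similar role. Once it is chosen, our proof of (a) is a factorization norm argument in the tradition of [19, 14]. What is new is the choice of $W$, which neutralizes errors bounded only in 2-norm, and the proof that it leaves out nothing that could have been reconstructed.

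#### Characterizing completable patterns

The closest earlier work is by Chatterjee [4]. He gives a criterion, in terms of graph limits, for stable completion of dense 0/1 patterns at bounded rank, under errors of Frobenius norm $o(n)$. The model of [1] allows many more errors, and his criterion is not sufficient for it: the pattern with $\omega(n)$ zeros just mentioned can have the same graph limit as $J$. Our results also allow arbitrary probabilities and growing rank, and they give the exact fraction that can be reconstructed when it is less than 1.

#### Paper Layout

Section 2 collects background. Section 3 proves the deterministic facts we need. Section 4 shows that a random error can conceal any set of cells on which all floors are small. Section 5 gives the algorithm, proves the three results, and works out examples. Two technical proofs are in the Appendix.

## 2. PRELIMINARIES

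### 2.1 Matrix Norms

The *factorization norm* $\gamma(X)$ is the minimum of $\max_i|u_i|\cdot\max_j|v_j|$ over all representations $X_{ij}=\langle u_i,v_j\rangle$. We also use
$$|X|_\square=\max_{x,y\in\{\pm1\}^n}x^TXy,\qquad |X|_G=\max_{\gamma(Y)\le1}\langle X,Y\rangle .$$
Both $\gamma$ and $|\cdot|_G$ can be computed by semidefinite programming. Write $\circ$ for the entrywise product. The following facts are standard. See [15] for the first and [18] for the others.

- **(F1)** If $X$ has rank at most $k$ and entries in $[-1,1]$, then $\gamma(X)\le\sqrt k$.
- **(F2)** $|X\circ Y|\le\gamma(X)|Y|$ and $|X\circ Y|_*\le\gamma(X)|Y|_*$. In particular, $|X|_*\le n\gamma(X)$.
- **(F3)** (Grothendieck's inequality.) $|X|_G\le2|X|_\square$.
- **(F4)** (Grothendieck's factorization.) For every $X$ there are probability vectors $a,b$ such that $|x^TXy|\le2|X|_\square(\sum_i a_ix_i^2)^{1/2}(\sum_j b_jy_j^2)^{1/2}$ for all $x,y$.

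In (F4), delete the rows with $a_i>1/(sn)$ and the columns with $b_j>1/(sn)$. At most $sn$ of each are deleted, and what remains has 2-norm at most $2|X|_\square/(sn)$. This way of trimming a random matrix is used in [13].

### 2.2 Two Probabilistic Estimates

Both estimates are standard. The first is proved in the Appendix.

**LEMMA 4.** *If $N$ has independent entries of mean zero whose variances sum to $v$, then $\mathbf E|N|_\square\le4\sqrt{nv}$.*

We write $\mathcal I$ for mutual information, in nats.

**LEMMA 5.** *Let $\chi_1,\dots,\chi_q$ be independent and uniform on $[-1,1]$, and suppose $\mathcal I(\chi;Y)\le L$. There are $\tau_1,\dots,\tau_q\ge0$ with $\sum_t\tau_t\le\sqrt{qL}$ such that, for every $\varepsilon>0$, any estimate of $\chi_t$ from $Y$ is within $\varepsilon$ with probability at most $\varepsilon+\tau_t$.*

PROOF. Put $\tau_t=\mathcal I(\chi_t;Y)^{1/2}$. Independence gives $\sum_t\tau_t^2\le L$, so $\sum_t\tau_t\le\sqrt{qL}$. By Pinsker's inequality, the law of $(\chi_t,Y)$ is within total variation $\tau_t$ of the product of its marginals. Under the product law the probability in question is at most $\varepsilon$. □

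### 2.3 Summary of Notation

We write $|\cdot|$ for the 2-norm, $|\cdot|_F$ for the Frobenius norm, and $J$ for the all-ones matrix. A *rectangle* is the product of a set of rows and a set of columns. For a set $U$ of cells, $1_U$ is its indicator matrix and $W(U)=\langle W,1_U\rangle$. For any matrix $Y$, we let $Y^*$ be the result of applying the omission process to $Y$.

A set $U$ is **$\beta$-thin** if $W'(U)\le\beta n^2$ for every floor $W'$.

## 3. THE STRUCTURE OF FLOORS AND THIN SETS

We first find one floor that is nearly as large as any other on most cells. The construction is the proportional fairness rule of resource allocation [11].

**LEMMA 6.** *One can compute in polynomial time a floor $W$, positive wherever $P$ is, such that every floor $W'$ satisfies*
$$\sum_{p_{ij}>0}W'_{ij}/W_{ij}\le2n^2. \tag{1}$$
*In particular, $\{(i,j):W_{ij}\le\delta\}$ is $2\delta$-thin for every $\delta>0$.*

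PROOF. All sums are over the cells with $p_{ij}>0$. In the variables $W_{ij}/\sqrt{p_{ij}}$, the floors form a compact convex subset of the unit cube. This set contains the cube with sides $[0,n^{-1/2}]$, because $|W|_*\le\sqrt n|W|_F$.

Let $W^0$ maximize $f(W)=\sum\ln W_{ij}$ over the floors. First-order optimality gives, for every floor $W'$,
$$\sum\big(W'_{ij}/W^0_{ij}-1\big)\le0 .$$
Taking a $W'$ with one nonzero entry shows that $W^0_{ij}\ge\sqrt{p_{ij}}/n^2$. The ellipsoid method [8] therefore finds, in polynomial time, a floor $W$ with $f(W)\ge f(W^0)-0.1$.

Put $x_{ij}=W_{ij}/W^0_{ij}$. Then $\sum(x_{ij}-1-\ln x_{ij})\le0.1$. Every term is nonnegative, so every $x_{ij}\ge1/2$, and (1) follows. Finally, on cells with $0<W_{ij}\le\delta$ we have $W'_{ij}\le\delta W'_{ij}/W_{ij}$, and $W'$ vanishes wherever $W$ does. □

The next lemma connects floors to errors. It says that the indicator of a thin set agrees with a matrix of small 2-norm, up to a difference that $P$ hardly sees.

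**LEMMA 7.** *If $U$ is $\beta$-thin with $0<\beta\le1$, there is a matrix $B$ such that*
$$n|B|+\sum_{i,j}\sqrt{p_{ij}}\,\big|(1_U-B)_{ij}\big|\le3\beta^{1/3}n^2 .$$

PROOF. The left side is the maximum of $n|B|+\langle H,1_U-B\rangle$ over the box $|H_{ij}|\le\sqrt{p_{ij}}$. The 2-norm and the trace norm are dual. By the minimax theorem, the minimum over $B$ therefore equals
$$\max\{\langle H,1_U\rangle:\ |H_{ij}|\le\sqrt{p_{ij}},\ |H|_*\le n\}.$$

Let $H$ be feasible. It may have negative entries, so we turn it into a floor by squaring. The singular value decomposition gives $H_{ij}=\langle u_i,v_j\rangle$ with $\sum_i|u_i|^2=\sum_j|v_j|^2\le n$. Put $t=\beta^{-1/3}\ge1$. Obtain $H'$ from $H$ by zeroing the rows with $|u_i|^2>t$ and the columns with $|v_j|^2>t$. There are at most $n/t$ of each. Moreover $\gamma(H')\le t$ and $|H'|_*\le n$.

By (F2), the matrix $(H'\circ H')/t$ has trace norm at most $n$. Its entries lie in $[0,p_{ij}]$, so it is a floor. Hence $\sum_U(H'_{ij})^2\le t\beta n^2$. Using $|H_{ij}|\le1$ on the zeroed cells and Cauchy–Schwarz on the others,
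$$\langle H,1_U\rangle\le 2n^2/t+\sqrt{t\beta}\,n^2=3\beta^{1/3}n^2 .\qquad\square$$

The matrix $1_U$ need not have low rank. To build low rank instances from it we group its rows, using the energy argument of the spectral regularity lemma [20].

**LEMMA 8.** *For every $\eta\in(0,1/4]$ there is $\mu>0$ with the following property. For every $n$ and every set $U$ of cells, there are an integer $m\ge\mu n$ and disjoint classes $I_1,\dots,I_k$ of $m$ rows each, possibly with $k=0$, that satisfy (i) and (ii). Here $g_a\in[0,1]^n$ is the average of the rows of $1_U$ in $I_a$.*

*(i) At most $3\eta n^2$ cells of $U$ lie outside these rows, and $|g_a|^2\ge\eta^2n$ for every $a$.*

*(ii) On these rows $1_U=G+E+R$. Every row of $G$ in $I_a$ equals $g_a$. The block $E_a$ of $E$ on $I_a$ has $|E_a|_F^2\le\eta^4mn$, and every column of $E$ has length at most $\sqrt n$. Finally, $|R|\le\eta^2m$.*

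PROOF. Choose $q(r)$ so that the unit ball of $\mathbb R^r$ can be split into $q(r)$ parts of diameter at most $\eta^3$. Define
$$r_1=1,\qquad \mu_t=\eta/q(r_t),\qquad r_{t+1}=r_t+\lceil(\eta^2\mu_t)^{-2}\rceil .$$
Let $\mu$ be the least $\mu_t$ with $t\le\lceil\eta^{-6}\rceil$.

The squared singular values of $1_U$ sum to at most $n^2$. So for some $t\le\lceil\eta^{-6}\rceil$, those with index in $(r_t,r_{t+1}]$ sum to at most $\eta^6n^2$. Split the singular value decomposition at $r_t$ and $r_{t+1}$ as $1_U=F_1+F_2+F_3$, and put $m=\lceil\mu_tn\rceil$. Then
$$|F_2|_F\le\eta^3n,\qquad |F_3|\le n/\sqrt{r_{t+1}}\le\eta^2m .$$

The rows of $F_1$ lie in a ball of radius $\sqrt n$ and dimension at most $r_t$. Split them into $q(r_t)$ groups of diameter at most $\eta^3\sqrt n$. Cut each group into classes of size $m$ and discard the leftover rows, which number at most $q(r_t)(m-1)\le\eta n$.

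On the remaining rows, let $\Pi$ be the orthogonal projection that averages within each class. Set
$$G=\Pi1_U,\qquad E=(\mathrm{Id}-\Pi)(F_1+F_2),\qquad R=(\mathrm{Id}-\Pi)F_3 .$$
Then $|R|\le\eta^2m$ and $|E|_F\le2\eta^3n$. Each column of $E$ is obtained from a column of $1_U$ by orthogonal projections, so it has length at most $\sqrt n$.

Discard the classes with $|E_a|_F^2>\eta^4mn$. They contain at most $4\eta^2n\le\eta n$ rows. Discard also the classes with $|g_a|^2<\eta^2n$. Each contains $m\sum_jg_a(j)<\eta mn$ cells of $U$, so together they contain at most $\eta n^2$. □

## 4. CONCEALMENT BY RANDOM PERTURBATION

We now show that any bounded low rank pattern written on a thin set can be hidden by an error of small 2-norm.

**THEOREM 9.** *For every $\theta>0$ there is $\beta>0$ such that the following holds for all $n$, $P$ and $k\ge1$. Let $U$ be $\beta$-thin, and let $C$ be a random matrix of rank at most $k$ with entries in $[-1,1]$. Then there is a random matrix $V$, independent of the omissions, such that*

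1. $|V-C\circ1_U|\le\theta\sqrt k\,n$ *with probability at least $3/4$;*
2. $\mathcal I(C;V^*)\le\theta n$.

PROOF. Define $s$ by $s^4=3\beta^{1/3}$, with $\beta$ small enough that $s<1$. Take $B$ from Lemma 7 and put $D=1_U-B$. Then
$$|B|\le s^4n,\qquad \sum_{i,j}\sqrt{p_{ij}}\,|D_{ij}|\le s^4n^2 .$$

Let $N$ be independent of $C$, with independent centered Gaussian entries of variance $n\sqrt{p_{ij}}\,|D_{ij}|$. These variances sum to at most $s^4n^3$. By Lemma 4 and Markov's inequality, $|N|_\square\le16s^2n^2$ with probability at least $3/4$.

Among the rectangles that omit at most $sn$ rows and at most $sn$ columns, let $Q$ minimize $|1_Q\circ N|$. By (F4), $|1_Q\circ N|\le32sn$ on the event just described. Define
$$V=1_Q\circ(C\circ D+N).$$
Then
$$V-C\circ1_U=1_Q\circ N-1_Q\circ C\circ B-(J-1_Q)\circ C\circ1_U .$$
Bound the second term by (F1) and (F2), and the third by its Frobenius norm. On the same event,
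$$|V-C\circ1_U|\le\big(32s+s^4\sqrt k+\sqrt{2s}\,\big)\,n. \tag{2}$$

For the second claim, put $Y=C\circ D+N$. The information $\mathcal I(C;Y^*)$ is at most the expected Kullback–Leibler divergence of the law of $Y^*$ given $C$ from any fixed law. We use the law of $N^*$. Cells with $p_{ij}D_{ij}=0$ contribute nothing. Summing over the others,
$$\mathcal I(C;Y^*)\le\sum\frac{p_{ij}D_{ij}^2}{2n\sqrt{p_{ij}}\,|D_{ij}|}\le\frac{s^4n}{2}.$$
Now $V^*$ is a function of $Y^*$ and $Q$, and $Q$ takes at most $(e/s)^{2sn}$ values. Therefore
$$\mathcal I(C;V^*)\le\big(s^4/2+2s\ln(e/s)\big)\,n. \tag{3}$$
For $\beta$ small enough in terms of $\theta$, (2) and (3) give the two claims. □

## 5. DATA MINING

### 5.1 Collaborative Filtering

#### The Algorithm

1. Compute the floor $W$ of Lemma 6.
2. Set $\widehat A_{ij}=W_{ij}A^*_{ij}/p_{ij}$ if the entry is shown, and $\widehat A_{ij}=0$ otherwise.
3. Among the matrices $X$ with entries in $[-1,1]$ and $\gamma(X)\le\sqrt k$, output one that minimizes $|\widehat A-W\circ X|_G$ to within an additive 1.

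Step 2 is the rescaling of [1], multiplied by the floor. Step 3 is a semidefinite program, so the algorithm runs in polynomial time.

#### Analysis of the Algorithm

PROOF OF THEOREM 1(a). We have $\mathbf E\widehat A=W\circ A+W\circ Z$. For sign vectors $x,y$,
$$x^T(W\circ Z)y=\langle W,(xy^T)\circ Z\rangle\le|W|_*|Z|\le n|Z| .$$
The entries of $\widehat A$ are independent, and
$$\operatorname{Var}\widehat A_{ij}\le\frac{W_{ij}^2}{p_{ij}}\,\mathbf E(M_{ij}+Z_{ij})^2\le3+2Z_{ij}^2$$
when $p_{ij}>0$. The other entries are zero. The variances thus sum to at most $3n^2+2n|Z|^2$, and Lemma 4 gives
$$\mathbf E|\widehat A-W\circ A|_\square\le n|Z|+4\sqrt{3n^3+2n^2|Z|^2}\le8n(\sqrt n+|Z|).$$

Put $\Delta=X-A$. By (F1), $A$ is feasible in Step 3. By the triangle inequality and (F3),
$$\mathbf E|W\circ\Delta|_G\le2\,\mathbf E|\widehat A-W\circ A|_G+1\le33n(\sqrt n+|Z|).$$
Since $\gamma(\Delta)\le2\sqrt k$,
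$$\sum_{i,j}W_{ij}\Delta_{ij}^2=\langle W\circ\Delta,\Delta\rangle\le2\sqrt k\,|W\circ\Delta|_G .$$
This proves the first inequality. The second follows from $k\sigma_k^2\le|A|_F^2\le n^2$. □

### 5.2 The Entries that Cannot be Reconstructed

The error in a hard instance must be small compared with $\sigma_k$, which is at most $n/\sqrt k$. The matrix $E$ of Lemma 8 may be far larger than that. We therefore give each class of rows its own random column multipliers. This makes the blocks of $E$ nearly orthogonal, so that only the norm of a single block matters.

PROOF OF THEOREM 1(b). For $\eta\le1/4$ we obtain noise ratio at most $10\eta$ and the bound $(2\varepsilon+8\eta)n^2$. The statement follows by rescaling $\eta$.

Take $\mu$ from Lemma 8, put $\theta=\eta^2\mu$, and take $\beta$ from Theorem 9. Let $\delta=\beta/2$ and $U=\{(i,j):W_{ij}\le\delta\}$. By Lemma 6, $U$ is $\beta$-thin.

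Apply Lemma 8 to $U$. If it gives no classes, then $U$ has at most $3\eta n^2$ cells, and the instance $M=J$, $Z=0$ will do. Otherwise $1\le k\le n/m\le1/\mu$. All asymptotic estimates below are uniform in $P$.

*The instance.* Let $\chi_{aj}$, for $a\le k$ and $j\le n$, be independent and uniform on $[-1,1]$. Put $C_{ij}=\chi_{aj}$ for $i\in I_a$. Extend $C,G,E,R$ by zero to the other rows. Then $C$ has rank at most $k$, so Theorem 9 supplies a matrix $V$. Set
$$M=A=C\circ G,\qquad Z=V-A .$$
Each outcome is an instance with deterministic $M$ and $Z$, and its data is $V^*$.

*The signal.* The matrix $A$ consists of $m$ copies of each of the $k$ rows $(\chi_{aj}g_a(j))_j$, together with zero rows. The Gram matrix of these $k$ rows has mean $\operatorname{diag}(|g_a|^2/3)$, and each of its entries has variance at most $n$. Since $k\le1/\mu$, its least eigenvalue is at least $\eta^2n/4$ with probability $1-o(1)$. In that case $A$ has rank exactly $k$ and
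$$\sigma_k\ge\tfrac12\eta\sqrt{mn}. \tag{4}$$

*The error.* We have
$$Z=(V-C\circ1_U)+C\circ R+C\circ E .$$
With probability at least $3/4$, the first term has norm at most $\theta\sqrt k\,n\le\eta^2m\sqrt k\le\eta^2\sqrt{mn}$. By (F1) and (F2), the second term always satisfies the same bound.

For the third term, divide $(C\circ E)(C\circ E)^T$ into blocks according to the classes. Each diagonal block has norm at most $|E_a|_F^2\le\eta^4mn$. For $i\in I_a$ and $i'\in I_{a'}$ with $a\ne a'$, the $(i,i')$ entry is
$$\sum_jE_{ij}E_{i'j}\chi_{aj}\chi_{a'j},$$
a sum of independent terms of mean zero. The expected squared Frobenius norm of the off-diagonal part is therefore at most $\sum_j(\sum_iE_{ij}^2)^2\le n^3$. Since $mn\ge\mu n^2$, we get $|C\circ E|\le2\eta^2\sqrt{mn}$ with probability $1-o(1)$.

For large $n$ we also have $\sqrt n\le\eta^2\sqrt{mn}$. When all these bounds hold, $\sqrt n+|Z|\le5\eta^2\sqrt{mn}$. With (4), this shows that with probability at least $1/2$ the instance has rank $k$ and $\nu\le10\eta$. Call this event $\mathcal G$.

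*The estimates.* Let $X$ be the output of any algorithm. Apply Lemma 5 to the $kn$ variables $\chi_{aj}$, with $L=\theta n$.

Column $j$ contains $mg_a(j)$ cells of $U$ in the rows $I_a$. At such a cell, $|X_{ij}-A_{ij}|\le\varepsilon$ means that $X_{ij}/g_a(j)$ is within $\varepsilon/g_a(j)$ of $\chi_{aj}$. This has probability at most $\varepsilon/g_a(j)+\tau_{aj}$. The expected number of cells of $U$ estimated to within $\varepsilon$ is therefore at most
$$3\eta n^2+\sum_{a,j}(m\varepsilon+m\tau_{aj})\le3\eta n^2+\varepsilon n^2+mn\sqrt{k\theta}\le(\varepsilon+4\eta)n^2 .$$
Here we used $m\sqrt k\le mk\le n$ and $\theta\le\eta^2$.

The required distribution is that of $(M,Z)$ conditioned on $\mathcal G$. The conditioning does not affect the omissions, and it at most doubles the expectation. □

PROOF OF COROLLARY 2. Fix $\delta,\varepsilon>0$. By Theorem 1(a), the expected number of cells with $W_{ij}>\delta$ and error above $\varepsilon$ is at most $66\nu n^2/(\delta\varepsilon^2)=o(n^2)$. Letting $\delta\to0$ shows that a fraction $\alpha(P)$ is reconstructed.

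Conversely, fix an algorithm and $\varepsilon>0$. For $t=1,2,\dots$, let $\delta_t$ be given by Theorem 1(b) with $\eta=1/t$. Choose increasing orders $n_t\ge n_0(1/t)$ at which the fraction of cells with $W_{ij}>\delta_t$ is at most $\alpha(P)+1/t$. At order $n_t$ there is an instance with $\nu\le1/t$ on which the expected fraction of cells estimated to within $\varepsilon$ is at most $\alpha(P)+2\varepsilon+2/t$. At all other orders use $M=J$, $Z=0$. This sequence is admissible, and $\varepsilon$ was arbitrary. □

### 5.3 Data of Fixed Rank

PROOF OF THEOREM 3. Statement 2 trivially implies statement 1.

*Statement 3 implies statement 2.* Suppose a floor $W'$ has $W'(Q)\ge c'n^2$ on a rectangle $Q$. By Lemma 6, the cells with $W_{ij}\le c'/4$ account for at most $c'n^2/2$ of this sum. Since $W'_{ij}\le1$, at least $c'n^2/2$ cells of $Q$ have $W_{ij}>c'/4$. Thus statement 3 gives
$$W(Q)=\Omega(n^2)\quad\text{whenever both sides of }Q\text{ are }\Omega(n). \tag{5}$$

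Suppose the algorithm fails on an admissible sequence. By Theorem 1(a) and Markov's inequality, there are $\varepsilon>0$ and, for infinitely many $n$, outcomes $\Delta=X-A$ such that $\sum W_{ij}\Delta_{ij}^2=o(n^2)$ while $|\Delta_{ij}|\ge\varepsilon$ on at least $\varepsilon n^2$ cells. By (F2), $|\Delta|_*\le2\sqrt k\,n$.

Lemma 10 in the Appendix gives, along a subsequence, rectangles $Q$ with sides $\Omega(n)$ and matrices $L$ such that $|\Delta-L|_F=o(n)$ and $|L_{ij}|\ge\varepsilon/4$ throughout $Q$. Then
$$\frac{\varepsilon^2}{16}W(Q)\le\sum W_{ij}L_{ij}^2\le2\sum W_{ij}\Delta_{ij}^2+2|\Delta-L|_F^2=o(n^2),$$
which contradicts (5).

*Statement 1 implies statement 3.* If statement 3 fails, then for infinitely many $n$ there is an $o(1)$-thin rectangle $U$ with sides $\Omega(n)$. We may shrink it so that both sides are at most $n/2$.

Put $C_{ij}=\chi_j$ on $U$ and $C_{ij}=0$ elsewhere, where the $\chi_j$ are independent and uniform on $[-1,1]$. Take $V$ from Theorem 9, with rank 1 and $\theta=o(1)$. Let $A^0$ consist of $k-1$ all-ones square blocks of side $\lfloor n/(2k)\rfloor$, sharing no row or column with each other or with $U$. Set
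$$M=A=C+A^0,\qquad Z=V-C .$$
For large $n$, with probability at least $1/2$, the matrix $A$ has rank $k$ and $\sigma_k=\Omega(n)$, and $|Z|\le\theta n$.

The data $(V+A^0)^*$ is a function of $V^*$. By Lemma 5, any algorithm estimates to within $1/8$ an expected fraction at most $1/8+o(1)$ of the cells of $U$. Conditioning on the event above raises this to at most $1/4+o(1)$. So on some admissible sequence of rank $k$, for infinitely many $n$, the algorithm errs by more than $1/8$ on $\Omega(n^2)$ cells in expectation. □

### 5.4 Discussion of Particular Omission Processes

By Lemma 6, if some floor is bounded away from 0 on a fraction $a-o(1)$ of the cells, then $\alpha(P)\ge a$.

We also use the theorem of Marcus, Spielman and Srivastava [17]. For every $d\ge3$ and every $q$, there is a $d$-regular bipartite multigraph on $q+q$ vertices whose $q\times q$ adjacency matrix has second singular value at most $2\sqrt{d-1}$. We call this an *expander matrix*.

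**Probabilities bounded below.** If all $p_{ij}\ge p$, then $\sqrt p\,J$ is a floor. By (1), Cauchy–Schwarz and Theorem 1(a),
$$\mathbf E\,\frac1{n^2}\sum_{i,j}|X_{ij}-A_{ij}|\le12\left(\frac{\sqrt k\,(\sqrt n+|Z|)}{n\sqrt p}\right)^{1/2}\le12\left(\frac{\nu}{\sqrt p}\right)^{1/2}.$$
For constant $p$ this gives Theorem 1 of [1]. For $Z=0$ the bound tends to 0 as soon as $p=\omega(k/n)$.

**Low rank probabilities.** Azar et al. suggest that $P$ may itself have constant rank $r$. In that case $P/\sqrt r$ is a floor, and every floor is at most $\sqrt{p_{ij}}$. So the entries that can be reconstructed are, up to a vanishing fraction, those whose probability is bounded away from 0.

**Exceptional entries.** Suppose $p_{ij}\ge p=\Omega(1)$ outside a set $S$ of $O(n)$ cells. Then $|1_S|_*\le\sqrt n\,|1_S|_F=O(n)$. A constant multiple of $J-1_S$ is therefore a floor, and $\alpha(P)=1$.

The bound $O(n)$ is best possible. Let $d\to\infty$ arbitrarily slowly, and let $\Gamma$ be an $n\times n$ expander matrix of degree $d$. Put $p_{ij}=0$ on the at most $dn$ nonzero cells of $\Gamma$, and $p_{ij}=1$ elsewhere. Every floor satisfies
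$$\langle J,W'\rangle=\Big\langle J-\frac nd\Gamma,\;W'\Big\rangle\le\frac{2n}{\sqrt d}\,|W'|_*=o(n^2).$$
Hence $\alpha(P)=0$. By Theorem 3, full reconstruction fails even at rank one.

**The two conditions differ.** Let $n$ range over the powers of 2. For each $t\ge3$ with $q_t=8^t\le n$, take a $q_t\times q_t$ expander matrix of degree $t$. Expand each entry to a square block to get an $n\times n$ matrix $\Gamma_t$. Let $p_{ij}=1$ where some $\Gamma_t$ is nonzero, and $p_{ij}=0$ elsewhere. The fraction of ones is at most $\sum_{t\ge3}t/8^t<1/100$, so $\alpha(P)<1/100$.

On the other hand, $\Gamma_t/(t\sqrt{q_t})$ is a floor, and $|(q_t/t)\Gamma_t-J|\le2n/\sqrt t$. For a fixed $t\ge16/c^2$, this floor has sum $\Omega(n^2)$ on every rectangle with sides at least $cn$. By Theorem 3, a fraction 1 is reconstructed at every fixed rank, although 99% of the entries are never shown.

The graph limit of this pattern vanishes on most of the unit square. The example thus appears to conflict with the "only if" half of [4, Theorem 2], as stated in the arXiv version. Our proofs do not use that theorem.

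**Open problems.** Our impossibility results use the error $Z$ that the model allows, and we make no such claim when $Z=0$. Also, Lemma 8 makes $1/\delta$ a tower function of $1/\eta$ in Theorem 1(b). We leave open the sharp relation between $W_{ij}$ and the tolerable noise ratio when both tend to 0 at prescribed rates.

## 7. APPENDIX

PROOF OF LEMMA 4. Let $\Xi$ have independent standard Gaussian entries. Symmetrization and Jensen's inequality give
$$\mathbf E|N|_\square\le2\sqrt{\pi/2}\;\mathbf E|\Xi\circ N|_\square .$$
Condition on $N$, and let $r_i$ and $c_j$ be the lengths of its rows and columns. For sign vectors $x,y,x',y'$,
$$\sum_{i,j}N_{ij}^2(x_iy_j-x_i'y_j')^2\le\sum_ir_i^2(x_i-x_i')^2+\sum_jc_j^2(y_j-y_j')^2,$$
since a product of two signs changes only if one of them does. The Sudakov–Fernique inequality now compares the process $x^T(\Xi\circ N)y$ with $\sum_i\xi_ir_ix_i+\sum_j\xi'_jc_jy_j$, where $\xi,\xi'$ are independent standard Gaussian vectors. It gives
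$$\mathbf E_\Xi|\Xi\circ N|_\square\le\sqrt{2/\pi}\Big(\sum_ir_i+\sum_jc_j\Big)\le2\sqrt{2/\pi}\,\sqrt n\,|N|_F .$$
Finally, $\mathbf E|N|_F\le\sqrt v$. □

**LEMMA 10.** *Fix $K,\varepsilon>0$. For infinitely many $n$, let $\Delta$ be an $n\times n$ matrix with $|\Delta|_*\le Kn$ and with $|\Delta_{ij}|\ge\varepsilon$ on at least $\varepsilon n^2$ cells. Then, along a subsequence, there are rectangles $Q$ with sides $\Omega(n)$ and matrices $L$ such that $|\Delta-L|_F=o(n)$ and $|L_{ij}|\ge\varepsilon/4$ throughout $Q$.*

PROOF. Put $s=\varepsilon/12$ and $\theta=s\varepsilon/8$. Pass to a subsequence on which $\sigma_t(\Delta)/n$ converges for every $t$. The limits sum to at most $K$, so there is a fixed $r$ for which the limits with $t>r$ sum to less than $\theta$. Let $r_n\to\infty$ slowly enough that $\sum_{r<t\le r_n}\sigma_t(\Delta)\le\theta n$.

Let $L$ be the truncation of the singular value decomposition of $\Delta$ at rank $r_n$. Then
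$$|\Delta-L|_F^2\le\sigma_{r_n+1}(\Delta)\,|\Delta|_*\le K^2n^2/r_n=o(n^2).$$
Splitting the decomposition of $L$ at $r$, write
$$L_{ij}=\langle u_i,v_j\rangle+\langle u'_i,v'_j\rangle .$$
Here $u_i,v_j\in\mathbb R^r$, $\sum_i|u_i|^2=\sum_j|v_j|^2\le Kn$, and $\sum_i|u'_i|^2=\sum_j|v'_j|^2\le\theta n$.

Discard the rows with $|u_i|^2>K/s$ or $|u'_i|^2>\varepsilon/8$, and likewise the columns. Split the ball of radius $\sqrt{K/s}$ in $\mathbb R^r$ into a constant number $q$ of parts, so that the inner product varies by at most $\varepsilon/4$ on each product of two parts. This groups the remaining rows by $u_i$ and the remaining columns by $v_j$. Discard the groups with fewer than $sn/q$ members.

At most $3sn$ rows and $3sn$ columns have been discarded, and they cover at most $\varepsilon n^2/2$ cells. Only $o(n^2)$ cells have $|\Delta_{ij}-L_{ij}|>\varepsilon/4$. So for large $n$, some remaining cell has $|L_{ij}|\ge3\varepsilon/4$. Let $Q$ be the product of its row group and its column group. Each of the two terms of $L_{ij}$ varies by at most $\varepsilon/4$ on $Q$, so $|L_{ij}|\ge\varepsilon/4$ throughout $Q$. □
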